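\documentclass[journal,9pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\one}{\mathbf{1}_N}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{A short convergence proof for distributed seeking of the optimal Nash equilibrium of aggregative games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Ma, Lei, Yi and Chen on a distributed Tikhonov method that selects the Nash equilibrium of least social cost in a monotone aggregative game. A single scalar comparison shows that the tracking error is at most a constant times the step-size times the distance to the Tikhonov trajectory, up to a negligible term. The analysis then becomes that of the centralized method. No matrix recursion, spectral estimate or determinant is needed, and the restriction on the initial step-size disappears. We also show that the constant in the theorem's error recursion must depend on the initial point, and that a weighted form of the recursion holds without this dependence.
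\end{abstract}

\section{Introduction}

Let $N$ players choose strategies $x_1,\dots,x_N\in\R^m$, with average $\bar x$ and stacked profile $\bx$. Player $i$ holds a private cost $f_i(x_i,\bar x)$ and a share $g_i(x_i,\bar x)$ of a social cost. The private costs define the aggregative game
\begin{equation}\label{Pa}
\min_{x_i\in\R^m} f_i\Big(x_i,\tfrac1N\sum_{j=1}^N x_j\Big),\qquad i=1,\dots,N,\tag{$P_a$}
\end{equation}
whose set of Nash equilibria (NE) is written $X^*$. An \emph{optimal NE} is a solution of
\begin{equation}\label{Pb}
\min_{\bx\in X^*}\ g(\bx)=\sum_{i=1}^N g_i(x_i,\bar x).\tag{$P_b$}
\end{equation}
Ma, Lei, Yi and Chen \cite{ma} proposed an algorithm that solves \eqref{Pb} by communication between neighbors only. Our aim is a simpler proof of their main result, \cite[Theorem 1]{ma}.

The algorithm joins two techniques. The first is iterative regularization, which goes back to \cite{bp} and is applied to equilibrium selection in \cite{ky}. The second is dynamic average tracking, which \cite{kns} uses for aggregative games and \cite{lxh} for aggregative optimization. Their combination is easier to analyze on bounded strategy sets. For example, \cite{lsc} obtains the least-norm NE of a stochastic game with compact strategy sets, and \cite{tlb} treats a distributed hierarchical problem with bounded action sets. In \eqref{Pa}, however, the iterates have no a priori bound, and the tracking and optimization errors feed each other.

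The usual response is to study a vector of three errors, as \cite{pn} does for gradient tracking and \cite{you,qyz} do for its regularized variants. Along these lines, \cite{ma} derives a time-varying $3\times3$ matrix recursion, majorizes it by a second one, and expands a determinant to locate the spectral radius. This leads to four thresholds on the initial step-size.

We use instead an elementary \emph{lower} bound. The distance to the Tikhonov trajectory can only shrink slowly, whereas the tracking error is contracted by a fixed factor at every step. Subtracting the two inequalities shows that the tracking error is negligible, and all three parts of the theorem follow. The argument is a scalar form of the cone conditions of hyperbolic dynamics \cite{kh}, and the view of tracking as a fast subsystem appears in \cite{cffmn}. The three lemmas below are standard, and the one-step estimates are essentially those of \cite{ma}, regrouped. All are proved here.

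One point of the statement needs care. Its first part is an error recursion involving a constant $C$, of which \cite{ma} asserts only the existence. We prove the recursion for all $k\ge1$ with a $C$ that depends on the initial point, and for all large $k$ with the very constant used in \cite{ma}. If one asks for all $k\geq 1$ \emph{and} a $C$ independent of the initial point, the recursion is false, as we show by example.

Section II collects the assumptions, and Section III proves the theorem. Section IV, on which that proof does not rely, contains the examples and a uniform weighted recursion. Section V concludes.

\textit{Notations.} The symbol $\|\cdot\|$ is the Euclidean norm or the matrix norm it induces, and $\one$ is the all-ones vector. Put $J=\frac1N\one\one^T\otimes I_m$, so that $J\bx=\one\otimes\bar x$. For $\ell=1,2$, $\nabla_\ell f_i$ is the gradient of $f_i$ in its $\ell$th argument, and $\nabla_\ell f(\bx,\bv)$ stacks the vectors $\nabla_\ell f_i(x_i,v_i)$. The same convention defines $\nabla_\ell g(\bx,\bv)$. A map $H$ of two arguments is $L$-Lipschitz if $\|H(\bx,\bv)-H(\bx',\bv')\|\le L(\|\bx-\bx'\|+\|\bv-\bv'\|)$. The symbols $O$ and $o$ refer to $k\to\infty$.

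\section{Standing Assumptions}

We work in the setting of \cite{ma}. Define
\begin{align*}
\Phi(\bx,\bv)&=\nabla_1f(\bx,\bv)+\tfrac1N\nabla_2f(\bx,\bv),\\
\Psi(\bx,\bv)&=\nabla_1g(\bx,\bv)+J\nabla_2g(\bx,\bv).
\end{align*}
The pseudo-gradient of the game is $F(\bx)=\Phi(\bx,J\bx)$, and the gradient of the social cost is $\nabla g(\bx)=\Psi(\bx,J\bx)$.

\begin{assumption}\label{A1}
Each $f_i$ is differentiable, and the objective in \eqref{Pa} is convex in $x_i$ when the other strategies are fixed.
\end{assumption}
This is used only through the first-order characterization $X^*=\{\bx:F(\bx)=0\}$.

\begin{assumption}\label{A2}
$F$ is monotone, $F$ and $\Phi$ are $L_F$-Lipschitz, and $X^*\ne\emptyset$.
\end{assumption}

\begin{assumption}\label{A3}
$g$ is differentiable and $\mu$-strongly convex with $\mu>0$. The maps $\nabla g$ and $\Psi$ are $L_1$-Lipschitz, and $\nabla_2g$ is $L_2$-Lipschitz.
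\end{assumption}
As $X^*$ is closed and $g$ is coercive, \eqref{Pb} has a solution $\bx^*$. Lemma \ref{tik}(a) below applies to any solution, so $\bx^*$ is unique.

\begin{assumption}\label{A4}
$W$ is a nonnegative, doubly stochastic adjacency matrix of a connected undirected graph, and $\rho=\|W-\frac1N\one\one^T\|<1$.
\end{assumption}
In \cite{ma}, the inequality $\rho<1$ is stated for the spectral radius and is treated as a consequence of connectivity. The two forms of the inequality are equivalent, and both hold if $W$ has a positive diagonal entry (see the Appendix). Section IV shows that connectivity alone is not enough.

\section{Distributed Algorithm and Main Results}

Let $\bW=W\otimes I_m$. In stacked form, the method of \cite{ma} reads as follows.

\smallskip
\noindent\textbf{Algorithm 1.} Choose $\bx^0$, and put $\bv^0=\bx^0$ and $\by^0=\nabla_2g(\bx^0,\bv^0)$. For $k\ge0$,
\begin{align}
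\bx^{k+1}&=\bx^k-\gamma_k\big[\Phi(\bx^k,\bv^k)+\eta_k\big(\nabla_1g(\bx^k,\bv^k)+\by^k\big)\big],\label{x}\\
\bv^{k+1}&=\bW\bv^k+\bx^{k+1}-\bx^k,\label{v}\\
\by^{k+1}&=\bW\by^k+\nabla_2g(\bx^{k+1},\bv^{k+1})-\nabla_2g(\bx^k,\bv^k).\label{y}
\end{align}

\begin{assumption}\label{A5}
$\gamma_k=\gamma_0(k+1)^{-a}$ and $\eta_k=\eta_0(k+1)^{-b}$, where $\gamma_0,\eta_0>0$, $0<b<a$ and $a+b<1$.
\end{assumption}

Assumptions \ref{A1}--\ref{A5} are in force throughout this section. Put $L=L_F+\eta_0L_1$. The regularized map $T_k=F+\eta_k\nabla g$ is $L$-Lipschitz and $\eta_k\mu$-strongly monotone.

\begin{lemma}\label{step}
For every $\gamma>0$, the map $I-\gamma T_k$ is Lipschitz with constant $1-\gamma\eta_k\mu+\frac12\gamma^2L^2$.
\end{lemma}
\textit{Proof.} Expanding the square shows that the map multiplies squared distances by at most $1-2\gamma\eta_k\mu+\gamma^2L^2$. Now use $\sqrt{1+t}\le1+t/2$. \hfill$\blacksquare$

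For small $\gamma$ this map is a contraction, so $T_k$ has a unique zero $\bz^k$. The sequence $\{\bz^k\}$ is the Tikhonov trajectory, written $\{\bx^*_{\eta_k}\}$ in \cite{ma}. For $k\ge1$, let
\[
\Gamma_{k-1}=\frac{\eta_{k-1}}{\eta_k}-1=\Big(1+\frac1k\Big)^b-1,
\]
so that $\Gamma_{k-1}>0$ and $k\Gamma_{k-1}\to b$. The next lemma is known \cite[Lemma 4.5]{ky}, and its short proof is in the Appendix.

\begin{lemma}\label{tik}
(a) $\bz^k\to\bx^*$. (b) There is $C>0$ such that $\|\bz^k-\bz^{k-1}\|\le\frac C\mu\Gamma_{k-1}$ for all $k\ge1$.
\end{lemma}

We call any $C>0$ with property (b) \emph{admissible}. We also need a classical fact on sequences \cite[Section 2.2]{polyak}. Write $t^+=\max\{t,0\}$.

\begin{lemma}\label{seq}
Suppose that, for all large $k$, we have $p_k\ge0$, $0<\beta_k\le1$ and $p_{k+1}\le(1-\beta_k)p_k+o(\beta_k)$. If $\sum_k\beta_k=\infty$, then $p_k\to0$.
\end{lemma}
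\textit{Proof.} For each $\varepsilon>0$ and all large $k$, $(p_{k+1}-\varepsilon)^+\le(1-\beta_k)(p_k-\varepsilon)^+$. Since $\sum_k\beta_k=\infty$, it follows that $(p_k-\varepsilon)^+\to0$. \hfill$\blacksquare$

The error vector of \cite{ma} is $\Delta_k=[d_k,u_k,w_k]^T$, where
\[
d_k=\|\bx^k-\bz^{k-1}\|,\quad u_k=\|\bv^k-J\bv^k\|,\quad w_k=\|\by^k-J\by^k\|.
\]
We merge its last two entries into one tracking error,
\[
s_k=\lambda u_k+\eta_0w_k,\qquad \lambda=L+\frac{2\eta_0L_2\|W-I_N\|}{1-\rho}.
\]
Put $q=\frac{1+\rho}2<1$ and $\kappa=\lambda+2\eta_0L_2$. Finally, let $\delta_k=\|\bx^{k+1}-\bx^k\|$ and $r_k=\|\bx^k-\bz^k\|$. For every admissible $C$,
\begin{equation}\label{rd}
|r_k-d_k|\le\tfrac C\mu\Gamma_{k-1}=O(1/k).
\end{equation}

\begin{proposition}\label{onestep}
For all $k\ge1$,
\begin{align}
\delta_k&\le\gamma_k(Lr_k+s_k),\label{delta}\\
d_{k+1}&\le\big(1-\gamma_k\eta_k\mu+\tfrac12\gamma_k^2L^2\big)r_k+\gamma_ks_k,\label{d}\\
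s_{k+1}&\le qs_k+\kappa\delta_k.\label{s}
\end{align}
\end{proposition}
\textit{Proof.} Since $J\bW=J$, induction on \eqref{v} and \eqref{y} gives $J\bv^k=J\bx^k$ and $J\by^k=J\nabla_2g(\bx^k,\bv^k)$. With $G_k=\Phi+\eta_k\Psi$, the update \eqref{x} is therefore $\bx^{k+1}=\bx^k-\gamma_k(T_k(\bx^k)+\be^k)$, where
\[
\be^k=G_k(\bx^k,\bv^k)-G_k(\bx^k,J\bv^k)+\eta_k(\by^k-J\by^k).
\]
Thus $\|\be^k\|\le Lu_k+\eta_0w_k\le s_k$. As $T_k(\bz^k)=0$, the Lipschitz continuity of $T_k$ gives \eqref{delta}, and Lemma \ref{step} gives \eqref{d}.

Next, $\bW-I=(\bW-I)(I-J)$, so \eqref{v} yields $\|\bv^{k+1}-\bv^k\|\le\|W-I_N\|u_k+\delta_k$. Apply the orthogonal projection $I-J$ to \eqref{v} and \eqref{y}. Since $(I-J)\bW=(\bW-J)(I-J)$, we get
\[
u_{k+1}\le\rho u_k+\delta_k,\qquad w_{k+1}\le\rho w_k+L_2\big(\|W-I_N\|u_k+2\delta_k\big).
\]
Adding these with weights $\lambda$ and $\eta_0$ gives \eqref{s}, because $\eta_0L_2\|W-I_N\|\le(q-\rho)\lambda$. \hfill$\blacksquare$

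We can now prove \cite[Theorem 1]{ma}, without its upper bound on $\gamma_0$. As in \cite{ma}, let
\begin{align*}
\alpha_k&=1-0.5\gamma_k\eta_k\mu,\\
\Theta&=\max\{1,\,2\gamma_0L,\,4L_2\gamma_0L\}\,\sqrt3\,C/\mu.
\end{align*}

\begin{theorem}\label{main}
Let Assumptions \ref{A1}--\ref{A5} hold, and run Algorithm 1 from any $\bx^0$ with any $\gamma_0>0$. Then:
\begin{itemize}
\item[(1)] there is an admissible $C$ such that, for all $k\ge1$,
\begin{equation}\label{rec}
\|\Delta_{k+1}\|\le\alpha_k\|\Delta_k\|+\Theta\Gamma_{k-1},
\end{equation}
and every admissible $C$ satisfies \eqref{rec} for all large $k$;
\item[(2)] $\|\Delta_k\|\to0$;
\item[(3)] $\bx^k\to\bx^*$.
\end{itemize}
\end{theorem}

\textit{Proof.} We first show that, for some constant $M$,
\begin{equation}\label{cone}
s_k\le M\gamma_kd_k+o(1/k).
\end{equation}
By \eqref{rd}, \eqref{delta} and $\gamma_k\to0$, we have $\delta_k\le\gamma_k(Ld_k+s_k)+o(1/k)$. Insert this into \eqref{s} and into the triangle inequality
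\[
d_{k+1}\ge r_k-\delta_k\ge d_k-\delta_k-O(1/k).
\]
Since $\gamma_{k+1}/\gamma_k\to1$, we obtain
\begin{align*}
s_{k+1}&\le(q+o(1))\,s_k+\kappa L\,\gamma_kd_k+o(1/k),\\
\gamma_{k+1}d_{k+1}&\ge(1-o(1))\,\gamma_kd_k-o(1)\,s_k-o(1/k).
\end{align*}
These $o$-terms do not involve the iterates, so no boundedness has been assumed. Fix $\theta\in(q,1)$ and $M$ with $M-\kappa L>\theta M$. Then $E_k=s_k-M\gamma_kd_k$ satisfies, for large $k$,
\begin{align*}
E_{k+1}&\le(q+o(1))s_k-(M-\kappa L-o(1))\gamma_kd_k+o(1/k)\\
&\le\theta E_k+o(1/k).
\end{align*}
Hence $p_k=kE_k^+$ obeys $p_{k+1}\le\theta(1+\frac1k)p_k+o(1)$. Lemma \ref{seq} with $\beta_k=\frac{1-\theta}2$ gives $p_k\to0$, which is \eqref{cone}.

(1) Fix an admissible $C$. Substituting \eqref{rd} and \eqref{cone} into \eqref{d} gives
\begin{equation}\label{central}
d_{k+1}\le\big(1-\gamma_k\eta_k\mu+O(\gamma_k^2)\big)d_k+\tfrac C\mu\Gamma_{k-1}+o(1/k).
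\end{equation}
By \eqref{cone} again, $u_k+w_k\le O(\gamma_k)d_k+o(1/k)$. The triangle inequality then yields
\[
\|\Delta_k\|\le\sqrt{d_k^2+(u_k+w_k)^2}\le\sqrt{1+O(\gamma_k^2)}\;d_k+o(1/k).
\]
Using this at index $k+1$, we see that \eqref{central} remains true with $\|\Delta_{k+1}\|$ on its left side. Now $\gamma_k^2=o(\gamma_k\eta_k)$ because $b<a$. Also $k\Gamma_{k-1}\to b>0$, $C/\mu<\Theta$ and $d_k\le\|\Delta_k\|$. Hence \eqref{rec} holds for all large $k$. Increasing $C$ preserves admissibility, and it covers the finitely many remaining $k$ because $\Gamma_{k-1}>0$.

(2) Apply Lemma \ref{seq} to \eqref{rec} with $\beta_k=0.5\gamma_k\eta_k\mu$. Both $\sum_k\beta_k=\infty$ and $\Gamma_{k-1}=o(\beta_k)$ follow from $a+b<1$.

(3) By part (2) and Lemma \ref{tik}(a), $\|\bx^k-\bx^*\|\le d_k+\|\bz^{k-1}-\bx^*\|\to0$. \hfill$\blacksquare$

\section{Examples and a Uniform Estimate}

In both examples $N=2$, $m=1$ and $\bn=[1,-1]^T/\sqrt2$.

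\textit{The constant in \eqref{rec} must depend on $\bx^0$.} Let $f_i=0$, $g_i=\frac12x_i^2+2\bar x^2$ and $W=\frac14\left[\begin{smallmatrix}3&1\\1&3\end{smallmatrix}\right]$. Assumptions \ref{A1}--\ref{A4} hold, with $\bz^k=0$, $\nabla_2g(\bx,\bv)=4\bv$ and $W\bn=\bn/2$. Start from $\bx^0=t\bn$ with $t>0$. In the limiting case $\gamma_0=0$, the strategies do not move, and
\[
\bv^1=\tfrac t2\bn,\qquad \by^1=0,\qquad \bv^2=\tfrac t4\bn,\qquad \by^2=-t\bn.
\]
Thus $\Delta_1=t[1,\frac12,0]^T$ and $\Delta_2=t[1,\frac14,1]^T$. The iterates are continuous in $\gamma_0$ and linear in $t$. For every sufficiently small $\gamma_0>0$ we therefore have $\|\Delta_2\|-\|\Delta_1\|=ct$, with $c>0$ independent of $t$. Then \eqref{rec} at $k=1$ forces $\Theta\Gamma_0\ge ct$, so no single $C$ serves all initial points. This dependence is not visible in \cite{ma}, where a bound on the spectral radius of a nonsymmetric matrix is used as a bound on its norm.

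\textit{The condition $\rho<1$ cannot be dropped.} Let $f_i=\bar x^2$, $g_i=\frac12x_i^2$, $W=\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$, $\eta_0<1$ and $\bx^0=\bn$. Every assumption other than $\rho<1$ holds. Here $\by^k=0$, $\bx^k=\xi_k\bn$ and $\bv^k=\nu_k\bn$. With $h_k=\nu_k+\eta_k\xi_k$, the updates are $\xi_{k+1}=\xi_k-\gamma_kh_k$ and $\nu_{k+1}=-\nu_k-\gamma_kh_k$. Consequently,
\[
\nu_{k+1}^2-\eta_k\xi_{k+1}^2=\nu_k^2-\eta_k\xi_k^2+\big(2\gamma_k+(1-\eta_k)\gamma_k^2\big)h_k^2.
\]
As $\eta_k$ decreases, $\nu_k^2-\eta_k\xi_k^2$ is nondecreasing. Hence $u_k^2=\nu_k^2\ge1-\eta_0$, and part (2) fails for every $\gamma_0>0$.

A recursion that is uniform in both $k$ and $\bx^0$ does hold once the tracking error is weighted by the step-size, in the usual manner of a Lyapunov function. Put $\sigma=1-\rho$ and
\[
V_k=d_k+\tfrac7{2\sigma}\gamma_ks_k.
\]

\begin{proposition}\label{uniform}
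Let Assumptions \ref{A1}--\ref{A5} hold, and let $8\kappa L\gamma_0\le\sigma\mu\eta_0$. Then, for every $\bx^0$, every admissible $C$ and all $k\ge1$,
\[
V_{k+1}\le\alpha_kV_k+\tfrac C\mu\Gamma_{k-1}.
\]
\end{proposition}
\textit{Proof.} Since $\gamma_k/\eta_k$ decreases, $8\kappa L\gamma_k\le\sigma\mu\eta_k$ for all $k$. Together with $\mu\eta_k\le L\le\kappa$, this gives $\gamma_k\eta_k\mu\le\kappa\gamma_k\le\sigma/8$. By Proposition \ref{onestep} and $\gamma_{k+1}\le\gamma_k$, we have $V_{k+1}\le A_kr_k+B_k\frac7{2\sigma}\gamma_ks_k$, where
\begin{align*}
A_k&=1-\gamma_k\eta_k\mu+\gamma_k^2L\big(\tfrac L2+\tfrac{7\kappa}{2\sigma}\big)\\
&\le1-\gamma_k\eta_k\mu+\tfrac4\sigma\kappa L\gamma_k^2\le\alpha_k,\\
B_k&=\tfrac{2\sigma}7+q+\kappa\gamma_k\le1-\tfrac{5\sigma}{56}\le1-\tfrac\sigma{16}\le\alpha_k.
\end{align*}
The claim follows from \eqref{rd} and $0<\alpha_k<1$. \hfill$\blacksquare$

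This covers all the step-sizes treated by the proof in \cite{ma}. The condition there is printed as a maximum of four thresholds, but the proof requires $\gamma_0$ to lie below each of them. In the notation of \cite{ma}, the fourth implies $c_2\gamma_0<c_3\eta_0$, where $c_2\ge\sigma\kappa L$ and $c_3=\mu\sigma^2/8$.

\section{Conclusion}

We proved the convergence theorem of \cite{ma} from the single comparison \eqref{cone}. It shows that the network changes the contraction factor only by $O(\gamma_k^2)$, a term already present in the centralized method. The algorithm therefore reaches the optimal NE for every initial step-size. It would be of interest to carry the comparison over to time-varying graphs and to stochastic gradients.

\appendix

\textit{Proof of Lemma \ref{tik}.} (a) We have $F(\bx^*)=0$ and $F(\bz^k)=-\eta_k\nabla g(\bz^k)$, so monotonicity gives $\nabla g(\bz^k)^T(\bx^*-\bz^k)\ge0$. By strong convexity,
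\begin{equation}\label{gap}
g(\bz^k)+\tfrac\mu2\|\bz^k-\bx^*\|^2\le g(\bx^*).
\end{equation}
Since $g$ is bounded below, $\{\bz^k\}$ is bounded, and hence $F(\bz^k)=-\eta_k\nabla g(\bz^k)\to0$. Every cluster point $\hat\bz$ thus lies in $X^*$ and satisfies $g(\hat\bz)\ge g(\bx^*)$. Passing to the limit in \eqref{gap} gives $\hat\bz=\bx^*$.

(b) By strong monotonicity and $T_k(\bz^k)=T_{k-1}(\bz^{k-1})=0$,
\[
\eta_k\mu\|\bz^k-\bz^{k-1}\|\le\|T_k(\bz^{k-1})\|=(\eta_{k-1}-\eta_k)\|\nabla g(\bz^{k-1})\|.
\]
Any positive $C\ge\sup_k\|\nabla g(\bz^k)\|$ is therefore admissible. \hfill$\blacksquare$

\textit{Proof of the remark after Assumption \ref{A4}.} Suppose that $W-\frac1N\one\one^T$ has spectral radius below one, or that the connected graph has a self-loop. In either case $W^{2j}$ is entrywise positive for some $j\ge1$. The graph is undirected, so $W^T$ has the same zero pattern as $W$. Thus $(W^TW)^j$ is positive, symmetric and stochastic. Its norm on $\one^\perp$ equals $\rho^{2j}$, and this is below one by Perron's theorem. Conversely, the spectral radius never exceeds the norm. \hfill$\blacksquare$

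\end{document}
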